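# A Short Regret Analysis for Dynamic Assortment Optimization with Outlier Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit dynamic assortment optimization under the multinomial logit (MNL) model with $N$ items, capacity $K$ and $T$ customers, up to $\varepsilon T$ of whom are adversarial outliers. Chen, Krishnamurthy and Wang bounded the regret of an active-elimination policy by $\widetilde O(\varepsilon K^2T+\sqrt{KNT})$ for sufficiently large $T$. We give a short, self-contained proof of their theorem, for the same policy and with a slightly better bound. It rests on one elementary estimation lemma, and it closes a gap in the original argument. We also show that this policy does need a long horizon. Finally, the same lemma shows that a policy with no elimination step and no knowledge of $\varepsilon$ has regret $O(\varepsilon K^2T+\sqrt{NT\log T}+KN\log^2T)$ at every horizon $T\ge\max\{N,3\}$.

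## 1. Introduction

A retailer who learns demand from sales must rely on a model of customer choice, and some customers will not follow that model. Chen, Krishnamurthy and Wang (2019), henceforth CKW, studied this difficulty for the MNL model by letting an adaptive adversary control an $\varepsilon$-fraction of the customers. Their main theorem says that a randomized elimination policy pays for each outlier at a rate that does not depend on the number of items. How little is needed to prove this?

Most of the work in the original proof concerns the estimate of a utility parameter, which is a ratio of two contaminated counts. That proof bounds the variances of the counts and applies Freedman's inequality. It uses a second tail bound to keep the denominator away from zero, and expands the ratio under side conditions on the epoch length and the contamination level. It then adds up the square-root errors of the items by the Cauchy–Schwarz inequality.

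We replace these steps with one lemma, based on two observations.

1. The estimate can be analyzed without dividing by a random count. The equation that defines it gives an error bound for every outcome, however short or contaminated the epoch is.
2. A relative error $\lambda$ in all utilities changes every expected revenue by only $O(\lambda)$. We can therefore grant all counts the same relative error. What exceeds this allowance has an exponential tail, by a one-line calculation.

This proves the theorem of CKW for their own policy (Theorem 1). Their statement assumes that $T$ is sufficiently large. We give an explicit threshold, and show that no threshold polynomial in $N$ and $K$ would suffice for that policy (Proposition 1). The restriction disappears if elimination is replaced by a concave program. The same lemma then gives a stronger bound at all horizons, without knowledge of $\varepsilon$ (Theorem 2). That bound also removes the factor $\sqrt K$, which CKW left as an open question.

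Sec. 2 reviews earlier work and Sec. 3 states the model. Sec. 4 treats the elimination policy, Sec. 5 treats unknown $\varepsilon$, and Sec. 6 concludes. The whole proof of the main theorem consists of Sec. 4.2 and the proof of the lemma in Sec. EC.1 of the supplementary material.

## 2. Related works

Without outliers, Agrawal et al. (2017, 2019) obtained regret $\widetilde O(\sqrt{NT})$, and Chen and Wang (2018) proved a lower bound of $\Omega(\sqrt{NT})$. Lykouris et al. (2018) and Gupta et al. (2019) studied corrupted multi-armed bandits, using randomization to dilute the corruption. Han et al. (2021) showed that the fully adversarial assortment problem is much harder.

The closest work is CKW, and we know of no other proof of their theorem. Our numbering and comments refer to their arXiv version. The model, Algorithm 1 and its ratio estimator are theirs. We also keep their passage from confidence bounds to regret, which is the usual elimination argument (Even-Dar et al. 2006). Lipschitz bounds for MNL revenue, like the first inequality of Lemma 1, appear in Agrawal et al. (2017) and in CKW. The exponential supermartingale that we use is classical (Freedman 1975), and its use with a fixed parameter is familiar from Beygelzimer et al. (2011). Our contribution is the formulation of Lemma 1 and the shorter analysis that it permits.

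The policy of Sec. 5 draws on several known ideas. Balancing estimated regret against estimation variance goes back at least to Dudík et al. (2011) and Agarwal et al. (2014). Zhang and Luo (2024) did this for uncorrupted MNL bandits, with a logarithmic barrier on the probabilities of offering each item. We reweight those probabilities by the estimated chance of no purchase. The error recursion over doubling epochs follows Gupta et al. (2019) and, most closely, the linear bandit analysis of Lee et al. (2021). Recording pairwise outcomes for all offered items is known as rank breaking (see Saha and Gaillard 2024).

## 3. Problem formulation

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown utility $v_i\in[0,1]$. An *assortment* is a set of at most $K$ items. For $u\in[0,1]^N$, write
$$u(S)=\sum_{i\in S}u_i,\qquad R(S;u)=\frac{\sum_{i\in S}r_iu_i}{1+u(S)}.$$

Each period $t=1,\dots,T$ has three steps.

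1. Knowing the past, an adversary decides whether the customer is typical or an outlier. For an outlier it also picks an arbitrary choice model $Q_t$.
2. The retailer, who does not see this decision, draws an assortment $S_t$ using fresh randomness.
3. The customer chooses $i_t\in S_t\cup\{0\}$, where $0$ means no purchase. A typical customer chooses $i$ with probability $v_i/(1+v(S_t))$, where $v_0=1$. An outlier follows $Q_t$.

There are at most $\varepsilon T$ outliers. Fix a nonempty assortment $S^*$ maximizing $R(\cdot\,;v)$, and put $R^*=R(S^*;v)$. The *regret*, called TOTE-regret by CKW, is
$$\mathbb E\sum_{t=1}^T\big(R^*-R(S_t;v)\big).$$

Throughout, $T\ge\max\{N,3\}$, $L=\ln T$ and $\kappa=4K(K+1)$. All implied constants are universal.

## 4. The active-elimination policy

We first recall the policy of CKW. Their pseudo-code prints a maximum in step 4. We use the minimum, as their proof does.

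> **Algorithm 1 (CKW).** The input is a bound $\bar\varepsilon$ on $\varepsilon$. Set $\mathcal A^{(0)}=[N]$, $\hat v^{(0)}\equiv1$, $\hat\Delta(0)=1$, $T_0=\lceil128(K+1)^2NL\rceil$ and $T_\tau=2^\tau T_0$. In epoch $\tau=0,1,\dots$, until time $T$:
>
> 1. For $i\in\mathcal A^{(\tau)}$, let $S^{(i)}_\tau$ maximize $R(S;\hat v^{(\tau)})$ over assortments with $i\in S\subseteq\mathcal A^{(\tau)}$. Let $\gamma^{(\tau)}$ be the largest of these maxima.
> 2. Set $\mathcal A^{(\tau+1)}=\{i\in\mathcal A^{(\tau)}:R(S_\tau^{(i)};\hat v^{(\tau)})\ge\gamma^{(\tau)}-2\hat\Delta(\tau)\}$ and $N_\tau=|\mathcal A^{(\tau+1)}|$.
> 3. In each of $T_\tau$ periods, draw $i\in\mathcal A^{(\tau+1)}$ uniformly and offer $S_\tau^{(i)}$. Among the periods in which $i$ is drawn, let $a_i$ count those with $i_t=i$, and $b_i$ those with $i_t=0$.
> 4. Set $\hat v_i^{(\tau+1)}=\min\{1,a_i/b_i\}$, read as $1$ if $b_i=0$.
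> 5. If $T_\tau<\bar\varepsilon T/(4(K+1))$, set $\hat\Delta(\tau+1)=1$. Otherwise, with $\bar\varepsilon_\tau=\min\{1,\bar\varepsilon T/T_\tau\}$, set
> $$\hat\Delta(\tau+1)=4\kappa\left(\frac{\bar\varepsilon_\tau}2+\sqrt{\frac{\bar\varepsilon_\tau N_\tau L}{T_\tau}}+\frac{2N_\tau L}{3T_\tau}\right)+16\sqrt{\frac{KN_\tau L}{T_\tau}}.$$

### 4.1. Regret analysis

**Theorem 1.** *Let $\bar\varepsilon\ge\varepsilon$. For all sufficiently large $T$, namely $T\ge(9N)^{K/6}$, the regret of Algorithm 1 is*
$$O\Big(\bar\varepsilon K^2T\log T+\sqrt{KNT\log T}+K^2N\log^2T\Big).$$
*Once also $T\ge K^3N\ln T$, this is $O\big(\bar\varepsilon K^2T\log T+\sqrt{KNT\log^3T}\big)$.*

This contains both claims of Theorem 1 of CKW. Their first bound has the larger middle term $(K^2\sqrt{\bar\varepsilon}+\sqrt K)\sqrt{NT\log^3T}$, and their second assumes $\bar\varepsilon\lesssim K^{-3}$.

CKW do not quantify "sufficiently large". The next result, proved in Sec. EC.2, shows that the threshold cannot be universal, or even polynomial in $N$ and $K$.

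**Proposition 1.** *For all large $K$ there is an instance with $N=21K$, $T=\lceil\exp(K^{1/8})\rceil$ and $\varepsilon=\bar\varepsilon=0$ on which Algorithm 1 has regret $\Omega(T/K^{9/4})$.*

On these instances the expression in the bound of CKW is only $O(K^2\sqrt T)$. The need for a long horizon is not visible in their argument, because it uses one symbol $V_S$ for two quantities. In their Lemma 1 it is $v(S_\tau^{(i)})$, for the assortment that explores item $i$. In the proof of their Corollary 1 it is cancelled against $v(S)$, for the assortment being evaluated. When the two are kept apart, that calculation can exceed the policy's confidence radius by a factor of order $\sqrt K$. We avoid this loss by bounding the items of an assortment jointly.

### 4.2. Proof of Theorem 1

We state the lemma in a form that also serves Sec. 5. Consider an epoch of $n$ periods, and condition on the history before it. In every period the policy draws, afresh and from a fixed law, an assortment $S_t$ and a set $B_t\subseteq S_t$ of *recorded* items. Define
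$$a_i=\#\{t:i\in B_t,\ i_t=i\},\qquad b_i=\#\{t:i\in B_t,\ i_t=0\},\qquad \hat v_i=\min\{1,a_i/b_i\},$$
with $\hat v_i=1$ if $b_i=0$. Let $C$ be the random number of outliers in the epoch, and put
$$p_i=\Pr[i\in B_t],\qquad y_i=\mathbb E\left[\frac{\mathbf 1\{i\in B_t\}}{1+v(S_t)}\right]\ge\frac{p_i}{K+1}.$$

**Lemma 1.** *For each $\lambda\in(0,1]$ there are random variables $\xi_i\ge0$ with the following properties.*

*(a) Every assortment $S$ whose items all have $p_i>0$ satisfies*
$$|R(S;\hat v)-R(S;v)|\le\frac{\sum_{i\in S}|\hat v_i-v_i|}{1+\max\{v(S),\hat v(S)\}}\le2\lambda+\frac1{\lambda n}\sum_{i\in S}\frac{\xi_i}{(1+v(S))\,y_i}+\frac{\kappa C}n.\tag{1}$$

*(b) If $I$ is a set of items with $|B_t\cap I|\le1$ almost surely, then $\Pr[\sum_{i\in I}\xi_i>x]\le9^{|I|}e^{-x}$ for all $x$.*

The three terms in (1) are the common relative error, the sampling noise in excess of it, and the effect of the outliers. The lemma places no condition on $n$ or $C$.

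*Proof of Theorem 1.* In a completed epoch $\tau$, apply Lemma 1 with $B_t$ consisting of the drawn item, and with $\lambda=\sqrt{KN_\tau L/T_\tau}\le1$. There are at most $N^K$ nonempty assortments and at most $\log_2T$ completed epochs. So by (b), outside an event of probability at most $(9N)^KT^{-7}\log_2T\le(\log_2T)/T$, we have $\sum_{i\in S}\xi_i\le7L$ for all assortments in all these epochs. The exceptional event adds at most $\log_2T$ to the regret, and we now exclude it.

Active items have $y_i\ge1/(2KN_\tau)$, so the right side of (1) is at most $2\lambda+14\lambda+\kappa\bar\varepsilon_\tau$. Revenue errors are also at most $1$. Comparing with step 5, we get for every epoch $\tau$
$$|R(S;\hat v^{(\tau)})-R(S;v)|\le\hat\Delta(\tau)\quad\text{for all assortments }S\subseteq\mathcal A^{(\tau)}.\tag{2}$$

Suppose $S^*\subseteq\mathcal A^{(\tau)}$, as holds for $\tau=0$. Then (2) gives $|\gamma^{(\tau)}-R^*|\le\hat\Delta(\tau)$. Each $i\in S^*$ survives step 2, because
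$$R(S_\tau^{(i)};\hat v^{(\tau)})\ge R(S^*;\hat v^{(\tau)})\ge R^*-\hat\Delta(\tau)\ge\gamma^{(\tau)}-2\hat\Delta(\tau).$$
Hence $S^*$ always stays active. By step 2 and (2), every assortment offered in epoch $\tau$ has true revenue at least $\gamma^{(\tau)}-3\hat\Delta(\tau)\ge R^*-4\hat\Delta(\tau)$.

Epoch $0$ costs at most $T_0=O(K^2NL)$. Using $\sqrt{xy}\le x+y$ in step 5, epoch $\tau+1$ costs at most
$$8T_\tau\hat\Delta(\tau+1)=O\big(\bar\varepsilon K^2T+K^2NL+\sqrt{KNLT_\tau}\big).$$
Sum over the completed epochs $\tau$. The last terms form a geometric series with $T_\tau\le T$, which gives the first bound. The second follows because $K^2NL^2\le\sqrt{KNTL^3}$ when $T\ge K^3NL$. ∎

## 5. Adaptation to unknown outlier proportion $\varepsilon$

The next policy discards no item, so it needs no confidence radius and no bound on $\varepsilon$. Its analysis uses Lemma 1(b) only for single items, so it needs no long horizon either.

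> **Algorithm 2.** Set $\hat v^{(0)}\equiv1$, $T_0=\lceil1536KNL\rceil$, $T_\tau=2^\tau T_0$ and $\lambda_\tau=14\sqrt{NL/T_\tau}$. In epoch $\tau=0,1,\dots$, until time $T$:
>
> 1. With $u=\hat v^{(\tau)}$, choose a distribution $q=q_\tau$ on assortments that maximizes
> $$\mathbb E_{S\sim q}R(S;u)+\frac{\lambda_\tau}N\sum_{i=1}^N\ln z_i,\qquad\text{where }z_i=\sum_{S\ni i}\frac{q(S)}{1+u(S)}.\tag{3}$$
> 2. In each of $T_\tau$ periods, offer a uniformly random singleton with probability $2^{-\tau-1}$, and otherwise draw $S_t$ from $q_\tau$. Record all offered items, so that $B_t=S_t$.
> 3. Let $\hat v^{(\tau+1)}$ be the estimate of Sec. 4.2 from this epoch.

### 5.1. Solving the optimization problem

The sales-based change of variables (Gallego et al. 2015) reduces (3) to a concave program in $N+1$ variables. One maximizes $\sum_{i=1}^N\big(r_iu_iz_i+\frac{\lambda_\tau}N\ln z_i\big)$ subject to
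$$z_0+\sum_{i=1}^Nu_iz_i=1,\qquad0\le z_i\le z_0,\qquad\sum_{i=1}^Nz_i\le Kz_0.$$
Any $q$ gives a feasible point, with $z_0=\mathbb E_q[1/(1+u(S))]$. Conversely, for a feasible point the vector $(z_i/z_0)_{i\in[N]}$ is a convex combination $\sum_Sw_S\mathbf 1_S$ of indicator vectors of assortments. Then $q(S)=z_0w_S(1+u(S))$ is a distribution that yields this point.

### 5.2. Regret analysis and proof

**Theorem 2.** *For every $\varepsilon$ and every $T\ge\max\{N,3\}$, the regret of Algorithm 2 is*
$$O\Big(\varepsilon K^2T+\sqrt{NT\log T}+KN\log^2T\Big).$$

Regret never exceeds $T$, and $\min\{T,KNL^2\}\le L\sqrt{KNT}$. Algorithm 2 therefore meets both bounds in Theorem 1 of CKW at all these horizons. It also meets the bound in their Theorem 2, which they obtain by coordinating several copies of Algorithm 1.

*Proof.* We may assume $T_0\le T$, so the lengths $T_\tau$ of the epochs that begin sum to at most $3T$. Let $C_\tau$ be the number of outliers in epoch $\tau$. Put $G(S)=R^*-R(S;v)$ and
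$$e_\tau=\max_S\Big\{|R(S;\hat v^{(\tau)})-R(S;v)|-\tfrac12G(S)\Big\}\in[0,1].$$

With $u=\hat v^{(\tau)}$, the derivative of (3) at $q_\tau$ toward the point mass at any $S$ is nonpositive. Together with the definition of $e_\tau$, this gives
$$\frac{\lambda_\tau}N\sum_{i\in S}\frac1{(1+u(S))z_i}\le\lambda_\tau+\mathbb E_{q_\tau}R(\cdot\,;u)-R(S;u)\le\lambda_\tau+2e_\tau+\tfrac32G(S)-\tfrac12\mathbb E_{q_\tau}G.\tag{4}$$
Taking $S=S^*$ shows that $\mathbb E_{q_\tau}G\le2\lambda_\tau+4e_\tau$. The singletons cost at most $T_0/2$ per epoch in expectation. So the regret is at most
$$\sum_\tau\big(T_0/2+2T_\tau\lambda_\tau\big)+4\,\mathbb E\sum_\tau T_\tau e_\tau.\tag{5}$$

Apply Lemma 1 to each completed epoch twice, with $\lambda=1/16$ and with $\lambda=\lambda_\tau\le1$. By (b) for single items, all the resulting $\xi_i$ are at most $3L$, except with probability at most $18NT^{-3}\log_2T$. The exceptional event adds $O(1)$ to (5), and we exclude it.

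Let $\tau\ge1$ be a completed epoch, and suppose first that $\kappa C_{\tau-1}\le T_{\tau-1}/4$. In epoch $\tau-1$ the singletons ensure $T_{\tau-1}y_i\ge T_0/(4N)\ge384KL$. For that epoch and $\lambda=1/16$, the right side of (1) is thus at most $\frac18+\frac18+\frac14=\frac12$. Hence $1+u(S)$ and $1+v(S)$ are within a factor $2$ of each other for every assortment $S$.

In epoch $\tau$ this gives $y_i\ge z_i/4$, and so $(1+v(S))y_i\ge(1+u(S))z_i/8$. Since $24L/(\lambda_\tau T_\tau)\le\lambda_\tau/(8N)$, inequalities (1) and (4) yield
$$|R(S;\hat v^{(\tau+1)})-R(S;v)|\le2\lambda_\tau+\tfrac18\big(\lambda_\tau+2e_\tau+\tfrac32G(S)\big)+\kappa C_\tau/T_\tau.$$
Therefore $e_{\tau+1}\le e_\tau/4+3\lambda_\tau+\kappa C_\tau/T_\tau$.

If instead $\kappa C_{\tau-1}>T_{\tau-1}/4$, then $e_{\tau+1}\le1<4\kappa C_{\tau-1}/T_{\tau-1}$. In both cases,
$$T_{\tau+1}e_{\tau+1}\le\tfrac12T_\tau e_\tau+6T_\tau\lambda_\tau+2\kappa C_\tau+16\kappa C_{\tau-1}.$$
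Summing, and using $T_0e_0+T_1e_1\le3T_0$, we obtain
$$\sum_\tau T_\tau e_\tau\le6T_0+12\sum_\tau T_\tau\lambda_\tau+36\kappa\varepsilon T.$$
There are $O(\log T)$ epochs and $\sum_\tau T_\tau\lambda_\tau=O(\sqrt{NTL})$, so (5) gives the theorem. ∎

## 6. Conclusions and future work

One elementary estimate for a clipped ratio of counts proves the main theorem of CKW. The same estimate gives a sharper guarantee for a policy that does not know the contamination level. CKW's lower bound is $\Omega(\varepsilon T+\sqrt{NT})$ for $K<N/4$, so the main remaining question is the correct power of $K$ in the outlier term. We have not treated their gap-dependent bounds, and it would be interesting to obtain such bounds without elimination.

---

# Supplementary Material: Additional Proofs

Both proofs use the following rearrangement of the definition of $R$, valid for every real $\alpha$:
$$(1+u(S))\big(R(S;u)-\alpha\big)=\sum_{i\in S}(r_i-\alpha)u_i-\alpha.\tag{6}$$

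## EC.1. Proof of Lemma 1

Let $X$ be one of the counters $a_i,b_i$. Let $\pi_{X,t}$ be the probability that it increases in period $t$, given the past and the adversary's move in that period. Put $\bar X=\sum_t\pi_{X,t}$ and
$$\xi_X=\max_{s\in\{-\lambda,0,\lambda\}}\big\{s(X-\bar X)-s^2\bar X\big\},\qquad\xi_i=\xi_{a_i}+\xi_{b_i}.$$

*Part (b).* Fix $s_X\in\{-\lambda,0,\lambda\}$ for each of the $2|I|$ counters of $I$. At most one of them increases in a period. So period $t$ multiplies $\exp(\sum_Xs_XX)$ by a factor with conditional mean
$$1+\sum_X\pi_{X,t}(e^{s_X}-1)\le\exp\Big(\sum_X\pi_{X,t}(s_X+s_X^2)\Big).$$
Hence $\mathbb E\exp\big(\sum_X[s_X(X-\bar X)-s_X^2\bar X]\big)\le1$. Summing over the $9^{|I|}$ choices of $(s_X)$ gives $\mathbb E\exp(\sum_{i\in I}\xi_i)\le9^{|I|}$. Markov's inequality gives (b).

*Part (a).* A typical period adds $v_iy_i$ to $\bar a_i$ and $y_i$ to $\bar b_i$. Every period adds a number in $[0,p_i]$ to each, because the adversary moves before $B_t$ is drawn. So $\bar a_i$ and $\bar b_i$ are within $Cp_i$ of $nv_iy_i$ and $ny_i$. The definition of $\xi_X$ gives $|X-\bar X|\le\lambda\bar X+\xi_X/\lambda$, and therefore
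$$|a_i-nv_iy_i|\le\lambda nv_iy_i+\frac{\xi_{a_i}}\lambda+2Cp_i,\qquad|b_i-ny_i|\le\lambda ny_i+\frac{\xi_{b_i}}\lambda+2Cp_i.$$

Now write
$$ny_i(\hat v_i-v_i)=(\hat v_ib_i-nv_iy_i)-\hat v_i(b_i-ny_i).$$
If $a_i\le b_i$, then $\hat v_ib_i=a_i$. Otherwise $\hat v_i=1$, so the left side is nonnegative and $\hat v_ib_i<a_i$. In both cases $ny_i|\hat v_i-v_i|\le|a_i-nv_iy_i|+\hat v_i|b_i-ny_i|$. Since $\hat v_i\le1$ and $p_i\le(K+1)y_i$, we get
$$|\hat v_i-v_i|\le\lambda(v_i+\hat v_i)+\frac{\xi_i}{\lambda ny_i}+\frac{4(K+1)C}n.$$
Summing over $i\in S$ gives the second inequality in (1).

For the first, take $\alpha=R(S;v)$ and subtract (6) at $u=v$ from (6) at $u=\hat v$:
$$(1+\hat v(S))\big(R(S;\hat v)-R(S;v)\big)=\sum_{i\in S}(r_i-\alpha)(\hat v_i-v_i).$$
Here $|r_i-\alpha|\le1$, and the same argument applies with $v$ and $\hat v$ exchanged. ∎

## EC.2. Proof of Proposition 1

Neither theorem depends on this section. Asymptotics are as $K\to\infty$, so $L\sim K^{1/8}$. Besides the central limit theorem, we use two standard facts.

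- A binomial variable with mean $\nu\ge3L$ is within $\sqrt{3\nu L}$ of $\nu$ with probability at least $1-2/T$ (Chernoff's bound).
- Increasing functions of two different coordinates of a multinomial vector have nonpositive covariance (Joag-Dev and Proschan 1983).

**The instance.** Put $g=K^{-1/4}$. Take $K$ *heavy* items with utility $1$ and revenue $\rho=\frac12+\frac1{2K}$. Take $20K$ *light* items with utility $(1-g)/K$ and revenue $1$. By (6) with $\alpha=\frac12$, the set of all heavy items earns $\frac12$, and every other assortment earns at most $\frac12-g/(2K(K+1))$.

Let $\tau^*$ be the odd integer with $L^2\le2^{\tau^*}<4L^2$. Epochs $0,\dots,\tau^*+1$ last $o(T)$ periods in total. It therefore suffices to show that $\mathcal A^{(\tau^*+2)}$ misses a heavy item with probability $1-o(1)$.

Call epoch $\tau$ *light* if, for every light $i$, the set $S_\tau^{(i)}$ contains only light items. Call it *heavy* if each such set consists of $i$ and $K-1$ heavy items. Epoch $0$ is light and has all items active. We show that the two types alternate until a heavy item is eliminated.

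**One epoch.** Condition on the past at an epoch $\tau\le\tau^*$ with $\mathcal A^{(\tau+1)}=[N]$. Write
$$\hat v=\hat v^{(\tau+1)},\qquad\alpha_i=R(S^{(i)}_{\tau+1};\hat v),\qquad\gamma=\max_i\alpha_i.$$
Call $(r_j-\alpha)\hat v_j$ the *score* of item $j$ at level $\alpha$. By (6), $S_{\tau+1}^{(i)}$ maximizes the total score at level $\alpha_i$ among assortments containing $i$. Since $2^\tau=o(K)$, step 5 gives $\hat\Delta(\tau+1)=\Theta(2^{-\tau})\gg1/K$.

The counters are coordinates of a multinomial vector. The counters $a_i$ of light items have mean at least $100L$, and all other counters have mean $\Omega(KL)$. With probability $1-O(N/T)$, Chernoff's bound holds for all of them. Then light items have $\hat v_i\le2/K$, and heavy items have $1-O(K^{-1/2})\le\hat v_i\le1$.

**After a light epoch.** Here every counter has mean $\Omega(KL)$, so every estimate has relative error $O(K^{-1/2})=o(g)$. All scores at level $\frac12$ are then at most $1/(2K)$, so $\gamma\le\frac12$. Completing any item $i$ with $K-1$ heavy items shows, by (6), that $\alpha_i\ge\frac12-O(1/K)$. Hence nothing is eliminated.

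At level $\alpha_i$, heavy scores are at least $(1-o(g))/(2K)$, while light scores are $(1-g+o(g))/(2K)$. So the next epoch is heavy.

**After a heavy epoch.** Here the counters $a_i$ of light items have a common mean $\nu=\Theta(2^\tau L)$. Put $s=\nu^{-1/2}$, so that $s=\Omega(K^{-3/16})\gg g$. By the central limit theorem, each of these counters exceeds $(1+s)\nu$ with probability at least $0.1$. The number that do has mean at least $2K$ and variance at most its mean. By Chebyshev's inequality, with probability $1-O(1/K)$ at least $K$ of them do. The corresponding items have $\hat v_i\ge(1+s/2)/K$.

Completing any item $i$ with $K-1$ of these items shows, by (6), that $\alpha_i\ge\frac12+\Omega(s)$, and hence $\alpha_i\ge\rho+\Omega(s)$. Heavy scores are thus negative at every level $\alpha_i$. So $S^{(i)}_{\tau+1}\setminus\{i\}$ contains only light items, and the next epoch is light.

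For the same reason, an assortment attaining $\gamma$ contains only light items. Swapping another light item into it changes its estimated revenue by at most $2/K$. So no light item is eliminated.

For a heavy item $i$, the value $\alpha_i$ is a weighted average of $\rho$, with weight $\hat v_i\ge\frac12$, and of $R(S^{(i)}_{\tau+1}\setminus\{i\};\hat v)\le\gamma$, with weight at most $3$. Therefore
$$\gamma-\alpha_i\ge\frac{\gamma-\rho}7=\Omega\big((2^\tau L)^{-1/2}\big).$$
At $\tau=\tau^*$ this is $\Omega(2^{-\tau}\sqrt L)$, which exceeds $2\hat\Delta(\tau+1)$. The heavy items are then eliminated.

**Conclusion.** Outside an event of probability $O((\tau^*+1)/K)=o(1)$, either a heavy item is eliminated earlier, or the epochs alternate with all items active up to $\tau^*$. In the second case epoch $\tau^*$ is heavy, because $\tau^*$ is odd. In both cases $\mathcal A^{(\tau^*+2)}$ misses a heavy item. The regret is therefore $\Omega(Tg/K^2)=\Omega(T/K^{9/4})$. ∎
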